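# Learning on Graphs with No Error Floor below Cut-to-Eigenvalue Ratio One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Ando and Zhang bounded the transductive error of regression on $r$ Laplacian eigenvectors by $16\delta^2+32\sqrt{r/n}$, where $n$ is the number of labels and $\delta$ compares the spectral norm of the cut with the next eigenvalue. We study how far this bound can be improved. For fixed $\delta<1/2$ and $r\ge2$, the optimal worst-case error is of order $\min(1,r/n)$, with no floor. The upper bound holds for every graph, every diagonal normalization and any number of classes. For two classes, the unnormalized Laplacian and $1/2\le\delta\le1/\sqrt2$, the worst-case floor is exactly $1/2-1/(4\delta)$. Below $1/2$, a convex program attains the rate $r/n$ up to the ratio of the largest to the smallest scaling factor. If pseudorandom functions of logarithmic depth exist, every polynomial-time learner must pay nearly this ratio in the worst case under degree normalization.

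## 1 Introduction

Graph-based classifiers often restrict the predictor to the first $r$ eigenvectors of a normalized Laplacian. Ando and Zhang [1] (see also [2]) justified this practice by a bound that depends on the spectral norm of the cut rather than on its total weight. For scaling matrix $\mathbf S$ and $n$ random labels, their bound on the expected error is

$$16\,\delta_r(\mathbf S)^2+32\sqrt{r/n},\qquad \delta_r(\mathbf S)=\frac{\|\mathcal L_{\mathbf S}(G)-\mathcal L_{\mathbf S}(G')\|_2+d(\mathbf S)}{\lambda_{r+1}(\mathcal L_{\mathbf S}(G))}.\tag{1}$$

Here $G'$ splits the graph into at most $r$ connected pieces of constant label, called pure components, and $d(\mathbf S)$ charges for variation of $\mathbf S$ inside the pieces. The first term of (1) does not decrease with $n$, and we call it the *error floor*. This paper asks whether the floor and the charge $d(\mathbf S)$ belong to the learning problem or only to the method.

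We show that both can be removed when $\delta_r(\mathbf S)\le\delta<1/2$. The reason is a counting theorem: at most $\exp(4r/(1-2\delta))$ two-class labelings satisfy the hypothesis, however large the graph is. The constant $1/2$ is sharp, and for $\mathbf S=\mathbf I$ we compute the two-class floor exactly up to $\delta=1/\sqrt2$. We then give an efficient learner and two constructions. The first shows that the method of [1] does have a floor, for arbitrarily small $\delta$. The second shows, under a cryptographic assumption, that uneven degrees can make learning computationally hard even when few labels suffice statistically.

The closest earlier condition is due to Boedihardjo, Deng and Strohmer [3], who improved on [4]. They show that a partition minimizes the ratio cut if every node's between-cluster degree is at most half the least algebraic connectivity of the clusters. The strict form of that condition implies our hypothesis with $\mathbf S=\mathbf I$ and $r$ equal to the number of clusters, and it singles out one partition. Our hypothesis requires no connectivity within classes and admits many crossing partitions. Subspace enumeration [5, 6] produces $\exp(O(r))$ cuts that *approximate* all sparse cuts, which again leaves a floor. An upper bound on the number of labelings themselves was known for the hypercube [7]. Other borrowed ideas are credited where they are used.

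## 2 Transductive Learning Model

Let $G$ be an undirected graph on nodes $1,\dots,m$, with weights $w_{j,j'}\ge0$, degree matrix $\mathbf D$ and Laplacian $\mathcal L=\mathbf D-\mathbf W$. Node $j$ has a label $y_j\in\{1,\dots,K\}$. The learner sees $G$ and the labels on a uniformly random set $Z_n$ of $n<m$ nodes. Its error is

$$\mathrm{Err}=\mathbf E\,\frac1{m-n}\sum_{j\notin Z_n}I(\hat y_j\ne y_j).$$

Learners may be randomized, and they know the parameters $\mathbf S,r,\delta$.

For a positive diagonal matrix $\mathbf S$, let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\mathcal L_{\mathbf S}=\mathbf S^{-1/2}\mathcal L\mathbf S^{-1/2}$. We always assume $\lambda_{r+1}>0$.

**Definition 1** Let $G_y$ consist of the edges whose endpoints have different labels. The *local* and *spectral cut ratios* of $y$ are

$$\sigma(y)=\max_j\frac{\deg_j(G_y)}{S_j\lambda_{r+1}},\qquad \rho(y)=\frac{\|\mathcal L_{\mathbf S}(G_y)\|_2}{\lambda_{r+1}}.$$

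The norm of a matrix bounds its diagonal entries. Also, $\mathcal L(G_y)$ is dominated both by $\mathcal L(G)-\mathcal L(G')$ and by twice its own diagonal. Hence

$$\sigma(y)\le\rho(y)\le\delta_r(\mathbf S),\qquad \rho(y)\le2\sigma(y).$$

Upper bounds stated with $\sigma$ or $\rho$ therefore hold under the hypothesis of (1). Of the term $d(\mathbf S)$ we use only that $d(\mathbf S)\ge0$ and $d(\mathbf I)=0$, and no proof below relies on (1).

For arrays with $m$ rows, we use the inner product $\langle F,F'\rangle=\sum_jS_j\,F_j\cdot F'_j$ and its norm. The operator $A=\mathbf S^{-1}\mathcal L/\lambda_{r+1}$ is self-adjoint for it. Let $P$ be the orthogonal projection onto the first $r$ eigenvectors of $A$. Then

$$A+P\succeq\mathbf I.\tag{2}$$

We encode $y$ by the array $Y$ whose $j$-th row is the basis vector $e_{y_j}\in\mathbb R^K$. Let $\Delta$ be the set of arrays whose rows are probability vectors. For two classes we also identify $y$ with a vector in $\{\pm1\}^m$.

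**Lemma 1** *If $\sigma(y)\le\delta$, then $\langle(A-2\delta)Y,\,F-Y\rangle\ge0$ for all $F\in\Delta$.*

*Proof.* Let $\sigma_j=\deg_j(G_y)/(S_j\lambda_{r+1})\le\delta$. In row $j$ of $(A-2\delta)Y$, the entry of class $y_j$ is $\sigma_j-2\delta\le-\delta$. Every other entry is at least $-\sigma_j\ge-\delta$. So among probability vectors, $e_{y_j}$ minimizes the dot product with this row. ∎

**Lemma 2** *Let $Y$ have rows of unit length, and let $Y^{(j)}$ be $Y$ with all rows except the $j$-th set to zero. Then $\hat U=\frac mn\sum_{j\in Z_n}PY^{(j)}$ satisfies*

$$\mathbf E\|\hat U-PY\|^2\le\frac{m(m-n)}{n(m-1)}\,r\max_jS_j.$$

*Proof.* $\hat U$ is the mean of $n$ draws without replacement from the vectors $mPY^{(j)}$, whose average is $PY$. Its variance is thus at most $\frac{m-n}{n(m-1)}\cdot m\sum_j\|PY^{(j)}\|^2$. Finally, $\|PY^{(j)}\|^2=S_jP_{j,j}$ and $\sum_jP_{j,j}=r$. ∎

## 3 Arbitrary Laplacian normalization

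We first count the labelings of small local cut ratio. The bound depends on neither $m$ nor $\mathbf S$.

**Theorem 1** *Let $0\le\delta<1/2$ and $H=\{y\in\{\pm1\}^m:\sigma(y)\le\delta\}$. For every $G$ and $\mathbf S$,*

$$\ln|H|\le\frac{4r}{1-2\delta}.$$

We use the following identity of Guo, Shamai and Verdú [8]. Let $X$ take finitely many values in a Euclidean space, and let $\xi$ be an independent standard Gaussian vector in that space. Then the entropy of $X$ in nats equals

$$\frac12\int_0^\infty\mathrm{mmse}(t)\,dt,\qquad \mathrm{mmse}(t)=\mathbf E\big\|X-\mathbf E[X\mid\sqrt t\,X+\xi]\big\|^2.\tag{3}$$

Gaussian observations were used to control entropy in a related way by Eldan [9].

*Proof.* Put $\gamma=1-2\delta$. For $y,y'\in H$ and $z=y-y'$, apply Lemma 1 to each labeling with the other as $F$, and add. This gives $\langle z,Az\rangle\le2\delta\|z\|^2$. By (2),

$$\|Pz\|^2\ge\gamma\|z\|^2.\tag{4}$$

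In particular $P$ is injective on $H$. If $y$ is uniform on $H$, then $X=Py$ has entropy $\ln|H|$.

Let $\xi$ be standard Gaussian in the range of $P$, so that $\sum_jS_j\mathbf E\xi_j^2=r$. Fix $t>0$ and let $O=\sqrt t\,Py+\xi$. Let $y'$ be a conditionally independent copy of $y$ given $O$. The pairs $(y',O)$ and $(y,O)$ have the same law, so $\xi'=O-\sqrt t\,Py'$ has the law of $\xi$. With $z=y-y'$ and $a=Pz$, we have

$$a=(\xi'-\xi)/\sqrt t,\qquad \mathrm{mmse}(t)=\tfrac12\mathbf E\|a\|^2.$$

Now use (4), the identity $\|a\|^2=\langle a,z\rangle$, and $|z_j|\in\{0,2\}$:

$$\|a\|^2\le2\langle a,z\rangle-\gamma\|z\|^2=\sum_jS_j(2a_jz_j-\gamma z_j^2)\le4\sum_jS_j(|a_j|-\gamma)_+.$$

Since $(|a_j|-\gamma)_+\le(|\xi_j|/\sqrt t-\gamma/2)_++(|\xi'_j|/\sqrt t-\gamma/2)_+$, it follows that

$$\mathrm{mmse}(t)\le4\sum_jS_j\,\mathbf E\big(|\xi_j|/\sqrt t-\gamma/2\big)_+.$$

For $b\ge0$ and $c>0$ we have $\int_0^\infty(b/\sqrt t-c)_+\,dt=b^2/c$. So (3) gives $\ln|H|\le\frac4\gamma\sum_jS_j\mathbf E\xi_j^2=4r/\gamma$. ∎

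For example, take the cube $\{0,1\}^\ell$ with $\mathbf S=\mathbf I$. Let $s<\ell$ and $r=\sum_{i\le s}\binom\ell i$, so that $\lambda_{r+1}=2(s+1)$. Theorem 1 bounds the logarithm of the number of Boolean functions of sensitivity at most $s$ by $4(s+1)\sum_{i\le s}\binom\ell i$. The bound obtained in [7] is $\ln2\cdot\sum_{i\le2s}\binom\ell i$.

**Theorem 2** *Let $0\le\delta<1/2$. For every $G$, $\mathbf S$ and $K$, there is a learner such that every $y$ with $\sigma(y)\le\delta$ has*

$$\mathrm{Err}\le\frac{24\,r}{(1-2\delta)\,n}.$$

*Conversely, for $2\le r\le n\le m/2$ there is a graph on which every learner has $\mathrm{Err}\ge(r-1)/(16n)$ for some two-class labeling with $\delta_r(\mathbf I)=0$.*

*Proof.* For two classes, order $Z_n$ at random and draw $i$ uniformly from $\{0,\dots,n\}$. Predict by a majority vote of the members of $H$ that agree with the first $i$ labels. A random test node, together with those $i$ nodes, is distributed as the first $i+1$ nodes of a random ordering. Along any ordering, each mistake of the vote at least halves the set of consistent labelings [10]. Thus

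$$\mathrm{Err}\le\frac{\log_2|H|}{n+1}\le\frac{6r}{(1-2\delta)n}.$$

For $K$ classes we use output coding [11]. Every map $\tau:\{1,\dots,K\}\to\{\pm1\}$ satisfies $\sigma(\tau\circ y)\le\sigma(y)$. Learn each $\tau\circ y$ as above, and output the class that agrees with the most predictions. Two classes are separated by half of the maps. A wrong output therefore requires at least a quarter of the predictions to be wrong, which costs a factor of 4.

For the converse, take $r-1$ disjoint cliques of size $b=\lfloor m/(2n)\rfloor\ge m/(4n)$, and one more clique on the remaining nodes. Give the cliques independent uniform labels. Each small clique misses $Z_n$ with probability at least $1-bn/m\ge1/2$. The expected number of mistakes is then at least $(r-1)b/4$. ∎

### 3.1 The exact floor above one half

Once $\delta$ exceeds $1/2$, no learner can avoid a floor. The extremal graphs are a variant of the core-satellite graphs in the experiments of [1].

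**Theorem 3** *Let $\mathbf S=\mathbf I$, $K=2$, $r\ge2$ and $1/2<\delta\le1/\sqrt2$. On every graph, there is a learner such that every $y$ with $\rho(y)\le\delta$ has*

$$\mathrm{Err}\le\frac m{m-n}\left(\frac12-\frac1{4\delta}+\frac r{(4\delta-2)\,n}\right).$$

*Conversely, for every $n$ and $\varepsilon>0$, there are arbitrarily large graphs on which every learner has $\mathrm{Err}\ge\frac12-\frac1{4\delta}-\varepsilon$ for some labeling with $\delta_r(\mathbf I)\le\delta$.*

*Proof.* Put $\theta=1-1/(2\delta)$. The range of $\delta$ gives $\theta>0$ and $(1-2\theta)^2\ge2\theta^2$. For $b\in[0,2]$, define

$$g(b)=\sqrt{\theta^2+b-2\theta\min(b,1)}.$$

We claim that

$$\big(g(b)+g(b')\big)^2\ge b+b'.\tag{5}$$

Let $c=\min(b,1)$ and $c'=\min(b',1)$. By convexity,

$$g(b)^2\ge(1-c)\theta^2+c(1-\theta)^2\ge\big(\theta+(1-2\theta)c\big)^2.$$

Half the difference of the two sides of (5) is therefore

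$$\theta^2-\theta(c+c')+g(b)g(b')\ge2\theta^2(1-c)(1-c')+\big((1-2\theta)^2-2\theta^2\big)cc'\ge0.$$

There are finitely many labelings and deterministic learners. By the minimax theorem, it suffices to bound the Bayes error under an arbitrary prior on $\{y:\rho(y)\le\delta\}$. Let $\mu$ be the posterior mean of $y$ given the labeled sample. Put $p_j=(1-|\mu_j|)/2$ and $v_j=4p_j(1-p_j)$. Then $v_j$ is the posterior variance of $y_j$, and the Bayes rule makes $\mathbf E\sum_jp_j$ mistakes on average.

The posterior mean minimizes squared error, so Lemma 2 gives $\mathbf E\|P(y-\mu)\|^2\le mr/n$. Also $\mathbf E\langle y-\mu,A\mu\rangle=0$. Hence (2) yields

$$\mathbf E\sum_jv_j=\mathbf E\|y-\mu\|^2\le\mathbf E\langle y-\mu,Ay\rangle+\frac{mr}n.\tag{6}$$

Let $b_j=1-y_j\mu_j$ and $f_j=y_jg(b_j)$. Since $(\mathcal Ly)_j=2\deg_j(G_y)\,y_j$, inequality (5) gives

$$\langle y-\mu,Ay\rangle=\frac2{\lambda_{r+1}}\sum_{\{j,j'\}\in G_y}w_{j,j'}(b_j+b_{j'})\le\frac{2f^T\mathcal L(G_y)f}{\lambda_{r+1}}\le2\delta\sum_jg(b_j)^2.$$

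Given the sample, $b_j$ equals $2p_j$ with probability $1-p_j$, and equals $2-2p_j$ otherwise. The conditional mean of $g(b_j)^2$ is thus $\theta^2+(1-\theta)v_j-2\theta p_j$. Substitute this into (6). Because $2\delta(1-\theta)=1$, the variances cancel, leaving

$$\mathbf E\sum_jp_j\le\frac{m\theta}2+\frac{mr}{4\delta\theta n}.$$

This is the upper bound.

For the converse, take two cores, each a clique on $a$ nodes with edge weight 2. Add $b$ satellites, each joined to every core node with weight 1. Here $a$ is large and $b$ is the largest even integer at most $2a(2\delta-1)$. The Laplacian eigenvalues are:

- $0$, on the constants;
- $b$, on the difference of the two core indicators;
- $2a$, on vectors supported on the satellites with sum zero;
- $2a+b$, on the orthogonal complement of all these.

So $\lambda_{r+1}\ge2a$. Give the cores opposite labels, and give the satellites a uniformly random balanced labeling. There are two pure components. The graph $G_y$ consists of two complete bipartite graphs with sides $a$ and $b/2$, so its Laplacian has norm $a+b/2\le2a\delta$. Thus $\delta_r(\mathbf I)\le\delta$.

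Given the sample, the unlabeled satellites are exchangeable, and at least $b/2-n$ of them carry each label. Every learner therefore makes at least $b/2-n$ mistakes on average. Finally, $b/m\to\theta$ as $a\to\infty$. ∎

Let $m\to\infty$ and then $n\to\infty$. For $\mathbf S=\mathbf I$, two classes and $0<\delta\le1/\sqrt2$, the best possible replacement for $16\delta^2$ in (1) is then

$$\Big(\frac12-\frac1{4\delta}\Big)_+.$$

The case $\delta=1/2$ follows by monotonicity in $\delta$.

## 4 Dimension Reduction

The learners of Section 3 are not efficient. We now use the first $r$ eigenvectors only to summarize the labels, and let the graph determine the remaining components. With $\hat U$ from Lemma 2, define

$$\hat F=\arg\min_{F\in\Delta}\Big[\|PF-\hat U\|^2+\langle F,AF\rangle-2\delta\|F\|^2\Big],\qquad \hat y_j=\arg\max_k\hat F_{j,k}.\tag{7}$$

The last two terms form a graph Ginzburg–Landau energy [12] with an obstacle potential [13], which by itself is not convex. By (2), adding the first term makes the objective strongly convex when $\delta<1/2$. Given the eigenvectors, (7) is thus a convex quadratic program, solvable in polynomial time.

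**Theorem 4** *Let $\sigma(y)\le\delta<1/2$ and $\kappa=\max_jS_j/\min_jS_j$. For any number of classes, (7) satisfies*

$$\mathrm{Err}\le\frac{4\kappa\,r}{(1-2\delta)^2\,n}.$$

*Proof.* Let $R=\hat F-Y$. Since $Y\in\Delta$, optimality of $\hat F$ gives

$$\langle(A-2\delta)\hat F+P\hat F-\hat U,\,R\rangle\le0.$$

Lemma 1 gives $\langle(A-2\delta)Y,R\rangle\ge0$. Subtracting and using (2),

$$(1-2\delta)\|R\|^2\le\langle(A+P-2\delta)R,R\rangle\le\langle\hat U-PY,R\rangle.$$

So $\|R\|\le\|\hat U-PY\|/(1-2\delta)$.

If node $j$ is misclassified and $x=\hat F_{j,y_j}$, then row $j$ of $R$ has squared length at least $(1-x)^2+x^2\ge1/2$. There are thus at most $2\|R\|^2/\min_jS_j$ mistakes. Apply Lemma 2 and $m/(m-1)\le2$. ∎

For $\mathbf S=\mathbf I$ and fixed $\delta<1/2$, this matches the lower bound of Theorem 2 up to a constant. By comparison, (1) is vacuous once $\delta_r(\mathbf S)\ge1/4$.

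## 5 Constructions

Two questions remain: whether the method of [1] really has a floor, and whether the factor $\kappa$ in Theorem 4 is needed. We answer both by showing that labelings of arbitrarily small cut ratio can carry out arbitrary computations. In our circuits, each gate is a Boolean function of at most two wires.

**Lemma 3** *Fix an integer $t\ge6$; implied constants depend only on $t$. For every circuit with $\ell$ inputs, $N$ outputs and depth $h\ge1$, there are a graph with rational weights, an integer $r=O(\ell^{t^2})$, and two-class labelings $y^x$ for $x\in\{0,1\}^\ell$, such that the following hold with $\mathbf S=\mathbf D$.*

1. *$\lambda_r<1/2\le\lambda_{r+1}$.*
2. *Each $y^x$ has $\rho(y^x)\le8/t$, and deleting its cut leaves at most $r$ components.*
3. *There are $N$ output nodes of degree 1 whose labels under $y^x$ are the outputs of the circuit on $x$.*
4. *All degrees are at least 1, and they sum to at most $N2^{O(h)}$.*

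*Proof.* We first build a directed network in which, for every $x$, each node that has parents disagrees with at most a $1/t$ fraction of them. The idea is adapted from near-unanimity interpolation [14].

A node is a pair $(Q,X)$, where $Q$ is a set of at most $t^2$ wires and $X\subseteq\{0,1\}^Q$. Its label on input $x$ is 1 if the vector $v$ of wire values on $Q$ lies in $X$, and 0 otherwise. Parents are assigned by four rules.

- **(a)** If $|Q|=t^2$ and $|X|>t$, the parents are $(Q,X\setminus\{u\})$ for $u\in X$. Only the parent with $u=v$ can disagree.
- **(b)** If $|Q|=t^2$ and $|X|\le t$, there is one parent for each $i\in Q$, obtained by deleting wire $i$ and projecting $X$. Parent $i$ disagrees only if $v\notin X$ and flipping bit $i$ of $v$ gives a point of $X$. This holds for at most $t$ of the $t^2$ parents.
- **(c)** If $|Q|<t^2$ and $Q$ contains a non-input wire, replace a deepest wire of $Q$ by the inputs of its gate. The single parent is the node on this new set that expresses the same function.
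- **(d)** Otherwise the node is a *source* and has no parents.

For each output wire $o$, add an output node whose single parent is $(\{o\},\{1\})$ and which copies that parent's label. Keep only the output nodes and their ancestors. Let $r$ be the number of sources, so $r=O(\ell^{t^2})$.

Consider the pair (largest depth in $Q$, number of wires of that depth), ordered lexicographically. Rule (c) decreases it, and no rule increases it. A path therefore uses (c) at most $t^2h$ times, and each use is followed by at most $2^{t^2}+1$ consecutive uses of (a) and (b). So the network is acyclic and has depth $O(h)$. Each node has $O(1)$ parents, so there are at most $N2^{O(h)}$ nodes.

We make the network undirected by letting weights grow toward the sources, a device familiar from symmetric threshold networks [15]. Let $k_\nu$ be the number of parents of node $\nu$. Starting at the outputs, set

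$$C_\nu=\sum_{\nu'\text{ child of }\nu}M_{\nu'}/k_{\nu'},\qquad M_\nu=1+t^2C_\nu.$$

Join $\nu$ to each of its parents with weight $M_\nu/k_\nu$. Join each source $\nu$, with weight $M_\nu$, to a new twin $\bar\nu$ of the same label. Put $M_{\bar\nu}=M_\nu$ and $C_{\bar\nu}=0$. Every node now has degree

$$D_\nu=M_\nu+C_\nu\le(1+t^{-2})M_\nu.$$

Unrolling the recursion bounds the sum of $M_\nu$ over the network by the number of nodes times $\sum_{i\le O(h)}t^{2i}$. This proves items 3 and 4.

Suppose that $f_{\bar\nu}=-f_\nu$ for all $r$ sources. In $f^T\mathcal Lf$, a twin edge contributes $2M_\nu(f_\nu^2+f_{\bar\nu}^2)$. On the edge from $\nu$ to a parent $\pi$, use $(f_\nu-f_\pi)^2\ge(1-1/t)f_\nu^2-tf_\pi^2$. Summing over edges,

$$f^T\mathcal Lf\ge\sum_\nu\big((1-1/t)M_\nu-tC_\nu\big)f_\nu^2\ge(1-3/t)\sum_\nu D_\nu f_\nu^2.$$

By the Courant–Fischer theorem, $\lambda_{r+1}\ge1/2$. The $r$ source-twin pairs are disjoint and mutually nonadjacent, and the indicator of each has Rayleigh quotient at most $1/(2t^2)$. This proves item 1.

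The between-class degree of $\nu$ is at most $M_\nu/t+C_\nu\le2D_\nu/t$. So $\sigma\le4/t$ and $\rho\le8/t$. Every node also reaches a source along a path of constant label. This proves item 2. ∎

We will *blow up* this graph. Each node $\nu$ becomes a group of $b_\nu$ copies with the same label. Each edge $\{\nu,\nu'\}$ of weight $w$ becomes a complete bipartite graph with weights $w/(b_\nu b_{\nu'})$. A copy of $\nu$ then has degree $D_\nu/b_\nu$, and the same fraction of its degree crosses the cut.

The operator $\mathbf D^{-1}\mathcal L$ acts as before on vectors that are constant on groups. It acts as the identity on vectors with zero sum on every group. Hence items 1 and 2 remain true, and the first $r$ eigenvectors are constant on groups.

**Graphs with constant degrees**

For two classes, the method of [1] predicts by the sign of a vector in the span of the first $r$ eigenvectors. We resolve ties in favor of a fixed class.

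**Theorem 5** *For every $\delta>0$, there are $r$, $\eta>0$ and arbitrarily large regular weighted graphs, each with a two-class labeling satisfying $\delta_r(\mathbf I)\le\delta$, on which every such predictor has $\mathrm{Err}\ge\eta$ for all $n\le\eta m$.*

*Proof.* Apply Lemma 3 with $t\ge8/\delta$ to a circuit whose outputs are all $2^{2^\ell}$ Boolean functions of $x$. Blow up with $b_\nu$ proportional to $D_\nu$. The result is regular, so $\delta_r(\mathbf I)=\rho(y^x)\le\delta$ for every $x$.

Let $\phi(\nu)\in\mathbb R^r$ list the eigenvector values on group $\nu$. Suppose that each $y^x$ were the sign pattern of $u_x\cdot\phi(\nu)$ for some $u_x\in\mathbb R^r$. As $\nu$ ranges over the outputs, homogeneous halfspaces would then cut the $2^\ell$ points $u_x$ in all $2^{2^\ell}$ ways. By Sauer's lemma, they do so in at most $(2^\ell+1)^r$ ways. Since $r=O(\ell^{t^2})$, this is a contradiction for large $\ell$.

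So for some $x$, every such predictor misclassifies an entire group. Let $2\eta$ be the smallest fraction of the nodes in any group. Multiplying all $b_\nu$ by a common integer leaves $\eta$ unchanged. ∎

**Graphs with uneven degrees**

We use the following assumption. There is a constant $a$ such that, for every integer $B$ and all large $\ell$, some circuit of depth $a\log\ell$ maps a suitably distributed $\ell$-bit key to $\ell^B$ bits, and polynomial-size circuits distinguish these bits from uniform ones only with advantage $o(1)$.

The assumption holds if there are pseudorandom functions in $\mathrm{NC}^1$ secure against polynomial-size circuits: evaluate one at $\ell^B$ fixed points. Such functions exist under the decisional Diffie–Hellman assumption [16]. The use of pseudorandom functions to rule out efficient learning goes back to [17].

**Theorem 6** *Make the assumption above, and let $\delta,\varepsilon>0$. For every polynomial-time learner, there are two-class instances on weighted graphs, with $\mathbf S=\mathbf D$ and $n$ arbitrarily large, such that*

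$$\rho(y)\le\delta,\qquad r\le n^\varepsilon,\qquad \kappa\le n^{1+\varepsilon},\qquad \mathrm{Err}\ge\tfrac12-\varepsilon.$$

*Proof.* Apply Lemma 3 with $t\ge8/\delta$ to the circuit with $N=\ell^B$ outputs. The degrees sum to some $T\le N\ell^{a'}$, where $a'$ does not depend on $B$. Blow up with $b_\nu=\lceil T\rceil$ for the output nodes and $b_\nu=\lceil D_\nu\rceil$ for all others.

All degrees now lie between $1/\lceil T\rceil$ and 1, so $\kappa\le\lceil T\rceil$. There are at least $NT$ copies of outputs and at most $2T$ other nodes. The graph does not depend on the key $x$, and its description has length polynomial in $\ell$. Take $n=\ell^{B-1}$. For large $B$ and $\ell$, the bounds on $r$ and $\kappa$ hold.

Draw $Z_n$ and a random test node. With probability $1-O(1/\ell)$, all these nodes are copies of outputs and the test node's group contains no labeled node. Call this event $\mathcal E$.

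Given a string of $N$ bits, a distinguisher makes this draw and rejects if $\mathcal E$ fails. Otherwise it labels $Z_n$ from the string and runs the learner. It accepts if the prediction at the test node equals the corresponding bit.

On a uniform string, it accepts with probability at most $1/2$. On the circuit's output, it accepts with probability at least $1-\mathbf E_x\mathrm{Err}(y^x)-O(1/\ell)$. The assumption forces $\mathbf E_x\mathrm{Err}(y^x)\ge1/2-o(1)$, so some key gives the required labeling. ∎

For $\delta<1/2$, the learner of Theorem 2 has error $O(n^{\varepsilon-1})$ on these same instances. Under the assumption, no polynomial-time learner can satisfy Theorem 4 with $\kappa$ replaced by $\kappa^\beta$ for any fixed $\beta<1$.

## 6 Conclusion

When the cut ratio is bounded below $1/2$, the optimal error is of order $r/n$, and neither the floor nor the normalization penalty in (1) is statistically necessary. For two classes and $\mathbf S=\mathbf I$, the true floor is $1/2-1/(4\delta)$ between $1/2$ and $1/\sqrt2$. The concern of Ando and Zhang about uneven degrees remains valid for efficient learners, under a standard cryptographic assumption. We have not determined the optimal dependence on $1-2\delta$, or the floor for $1/\sqrt2<\delta<1$.
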